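\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\hil}{\mathbb H}
\newcommand{\Ker}{\mathbb K}
\newcommand{\fs}{f^*}
\newcommand{\fh}{\widehat f}
\newcommand{\ft}{\widetilde f}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\muh}{\widehat\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Memp}{\mathfrak M_n^{\mathrm{emp}}}
\newcommand{\Mpop}{\mathfrak M_n^{\mathrm{pop}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hn}[1]{\|#1\|_{\hil}}
\newcommand{\ip}[1]{\langle #1\rangle}
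\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Target alignment under random design:\\
sharp moment conditions for truncated kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amini, Baumgartner and Feng showed that truncated kernel ridge regression (TKRR) converges faster than full kernel ridge regression (KRR) when the target is strongly aligned with the eigenvectors of the kernel matrix. Their hypothesis concerns the realized sample. Known population versions of the result require a bounded kernel or strong moment conditions on the features. We determine how much of such an assumption is needed. Assuming only a $p$th moment for the diagonal of the kernel, or of a fractional power of it, we find the minimax rate for every $p\ge1$ and every polynomial alignment, in both the empirical and the population norm, with no logarithmic gaps. TKRR attains this rate in mean error, and a median of three TKRR fits covers the one case where we do not obtain it in mean squared error. This yields a necessary and sufficient condition for the fast rate. The value $p=2$ suffices throughout the over-aligned regime. For every $p<2$, all estimators saturate short of the parametric rate, however well the target is aligned.
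\end{abstract}

\section{Introduction}

The accuracy of a kernel method depends on how the target function is spread over the eigenfunctions of the kernel. Amini, Baumgartner and Feng~\cite{abf} quantified this for truncated kernel ridge regression (TKRR), which discards all but the $r$ leading eigenvalues of the kernel matrix. Suppose that these eigenvalues decay like $i^{-\alpha}$ and that the squared coefficients of the target in the corresponding eigenvectors decay like $i^{-2\gamma\alpha-1}$. Their main result~\cite[Theorem~2]{abf} is that TKRR has in-sample mean squared error (MSE) of order
\begin{equation}\label{eq:fast}
 (\sigma^2/n)^{s(\gamma)},\qquad s(\gamma):=\frac{2\gamma\alpha}{2\gamma\alpha+1},
\end{equation}
in the \emph{over-aligned} regime $\gamma>1$, where the exponent of full KRR stays at $s(1)$.

This hypothesis is placed on the sample, with the expectation that the sample will resemble the population. It is known that \eqref{eq:fast} does follow from population assumptions when the kernel is bounded. Many kernels are unbounded, however. The simplest is the linear kernel on a Hilbert space, for which TKRR is a form of functional principal component regression.

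Here we ask exactly when population alignment delivers \eqref{eq:fast}, and what replaces it otherwise. The obstacle is a part of the covariate distribution that is too rare to be sampled but large enough to rotate the population eigenfunctions. A target can then be perfectly aligned with the population and poorly aligned with the sample. We bound this effect for TKRR and show that no estimator can avoid it.

\medskip\noindent\textbf{Our main contributions}
\begin{enumerate}[(i)]\itemsep=0ex
\item We bound the risk of TKRR for an arbitrary spectrum and target under a single moment condition (Theorem~\ref{thm:general}). Neither boundedness nor an eigengap is assumed. The bound consists of the three terms found in~\cite{abf} and a fourth, \emph{leakage}, term.
\item Under polynomial alignment, we find the minimax rate for every moment index $p\in[1,\infty)$ and every $\gamma>0$, in both the empirical and the population norm (Theorem~\ref{thm:poly}). In particular, the leakage term is unavoidable. We also find the best in-sample rate of full KRR.
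\item We give a necessary and sufficient condition for the rate \eqref{eq:fast} (Corollary~\ref{cor:threshold}). For $\gamma\ge1$, the usual assumption $\sup_x\Ker(x,x)<\infty$ can be weakened to $\ex\,\Ker(x,x)^2<\infty$. No lower moment works for all such $\gamma$.
\end{enumerate}

\noindent\textbf{Related work.}
The optimality of \eqref{eq:fast}, conjectured in~\cite{abf}, is known, and we do not claim it. In fixed design it was proved in~\cite{whww}, which also treats Lipschitz losses. In random design with a bounded kernel, the rate was obtained for KRR in~\cite{cdv} and for spectral truncation in~\cite{bm,dfh,lrrc}, with a matching lower bound in~\cite{bm}. The saturation of KRR in random design was proved in~\cite{lzl}. The works~\cite{fs,zll,ww} reach smaller $\gamma$ by assuming that a fractional power of the kernel is bounded. The results closest to ours are~\cite{bm,zll}, and we compare with them after Corollary~\ref{cor:threshold}.

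Unbounded features have been treated under sub-Gaussianity~\cite{hw,lls}, or under moment bounds of order at least four on every eigenfunction~\cite{hh,zdw}. Truncation is compared with other spectral filters in~\cite{kfblw}. Heavy-tailed noise, with a bounded kernel, is studied in~\cite{mmmg}. We are not aware of earlier minimax rates that depend on the moments of the kernel.

Several of our tools are borrowed. The iteration that controls the leakage is the series solution of the Sylvester equation~\cite[Section~VII.2]{bhatia}. A term linear in the covariance error already appears in the upper bounds of~\cite{bpr}, where boundedness makes it negligible. That the lower tail of a sample covariance needs few moments is the theme of~\cite{oliveira}. Rare atoms are a familiar device in lower bounds for regression~\cite{mvz}, and so are medians of independent fits in upper bounds~\cite{hs}.

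\section{Kernel Ridge Regression}

We observe $n\ge4$ independent copies $(x_i,y_i)$ of a pair $(x,y)$, where
\[
 y_i=\fs(x_i)+w_i,\qquad \ex[w_i\mid x_i]=0,\qquad \ex[w_i^2\mid x_i]\le\sigma^2 .
\]
Let $\hil$ be a separable reproducing kernel Hilbert space with a measurable kernel $\Ker$ such that $\ex\,\Ker(x,x)<\infty$. Put $\phi(x)=\Ker(\cdot,x)$ and
\[
 \Sigma=\ex\,\phi(x)\otimes\phi(x),\qquad \Sh=\frac1n\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i).
\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_j\in\hil$. The functions $e_j=\mu_j^{-1/2}v_j$ are orthonormal in the space $L^2$ of the law of $x$, and $\phi(x)=\sum_j\sqrt{\mu_j}\,e_j(x)v_j$ almost surely. We may therefore replace $\hil$ with the closed span of the $v_j$. We assume that $\fs$ lies in the closed span of the $e_j$ in $L^2$. It need not be bounded or belong to $\hil$.

For any function $f$, let $Sf=n^{-1/2}(f(x_1),\dots,f(x_n))$, and let $S^*$ be the adjoint of the restriction of $S$ to $\hil$. Then $\Sh=S^*S$, and $K=SS^*$ is the normalized kernel matrix. With $\mathbf y=(y_i)$, the full KRR estimator is
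\[
 \fh_\lambda=(\Sh+\lambda)^{-1}S^*\mathbf y/\sqrt n .
\]

\noindent\textbf{Notation.} The empirical norm is $\norm f_n=\norm{Sf}_2$ and the population norm is $\norm f_{L^2}$. In either norm, the MSE of an estimator $\fh$ is $\ex\norm{\fh-\fs}^2$. Its \emph{squared mean error} is the smaller quantity $(\ex\norm{\fh-\fs})^2$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the exponents $\alpha,\gamma,a,p$. We write $\preceq$ for the semidefinite order.

\section{Truncated Kernel Ridge Regression}

Let $\muh_1\ge\dots\ge\muh_n$ be the eigenvalues of $K$. We specify the truncation by a threshold $t>0$ and keep the $r=\#\{k:\muh_k>t\}$ leading components. For $\lambda\ge0$, define
\begin{equation}\label{eq:tkrr}
 \ft_{t,\lambda}=G(\Sh)S^*\mathbf y/\sqrt n,\qquad
 G(\mu)=\begin{cases}(\mu+\lambda)^{-1},&\mu>t,\\ 0,&\mu\le t.\end{cases}
\end{equation}
This is the TKRR estimator of~\cite{abf} with rank $r$.

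The rank is controlled by the population spectrum. Let $j_t=\#\{j:\mu_j>t\}$ and let $\Pi$ be the projection onto the closed span of $\{v_j:j>j_t\}$. By interlacing, $\muh_{j_t+k}$ is at most the $k$th eigenvalue of $\Pi\Sh\Pi$. Hence
\begin{equation}\label{eq:rank}
 r\le\sum_k\min(1,\muh_k/t)\le \widehat d:=j_t+\frac1{nt}\sum_{i=1}^n\hn{\Pi\phi(x_i)}^2 ,
\end{equation}
and $\ex\,\widehat d=d(t):=\sum_j\min(1,\mu_j/t)$.

\section{Target alignment}

\begin{definition}
The \emph{population alignment scores} of $\fs$ are $\theta_j=\ip{\fs,e_j}_{L^2}$.
\end{definition}

The scores $\xi_k^*$ of~\cite{abf} are instead the coordinates of $S\fs$ in the eigenbasis of $K$. We link the two through one moment condition.

\begin{assum}\label{as:moment}
For some $a\in(0,1]$, $p\in[1,\infty)$ and $M>0$,
\[
 \ex\,\kappa_a(x)^p\le M^p,\qquad\text{where}\quad \kappa_a(x):=\sum_j\mu_j^a\,e_j(x)^2 .
\]
\end{assum}

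The basic case is $a=1$, where $\kappa_1(x)=\Ker(x,x)$. Boundedness of $\kappa_a$ is the embedding condition of~\cite{fs,zll}. If $\sup_j\ex|e_j(x)|^{2p}<\infty$, then Minkowski's inequality gives Assumption~\ref{as:moment} whenever $\sum_j\mu_j^a<\infty$. We set
\begin{equation}\label{eq:eta}
 \delta:=M\,n^{-(1-1/p)},\qquad \eta:=\delta^{1/a}.
\end{equation}
Up to constants, $\eta$ is the largest eigenvalue that a set of probability $1/n$ can create on its own. It acts as the resolution limit of the sample.

\begin{theorem}[General bound]\label{thm:general}
Suppose that Assumption~\ref{as:moment} holds. Let $t>0$, $0\le\lambda\le t$ and $\tau=\max(t,\eta)$. For $m\in[1,2]$, define
\[
 \omega_m(\mu)=
 \begin{cases}
 \min\{1,\;(\tau/\mu)^{1+a}(\eta/\tau)^{am}\}, & p\le2,\\
 \min\{1,\;\tau/\mu\}, & p>2,
 \end{cases}
\]
and
\begin{equation}\label{eq:general}
 \Ec_m=\lambda^2\sum_{\mu_j>2\tau}\frac{\theta_j^2}{\mu_j^2}
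 +\sum_{\mu_j\le2t}\theta_j^2
 +\frac{\sigma^2}{n}\,d(t)
 +t\sum_{\mu_j>2t}\frac{\theta_j^2}{\mu_j}\,\omega_m(\mu_j).
\end{equation}
Let $\norm\cdot$ be the empirical norm or, provided that $t\ge\eta$, the population norm. Then
\[
 \ex\norm{\ft_{t,\lambda}-\fs}^2\lesssim\Ec_{\min(p,2)},
 \qquad
 \bigl(\ex\norm{\ft_{t,\lambda}-\fs}\bigr)^2\lesssim\Ec_2 .
\]
For $\lambda=t$, full KRR satisfies $\ex\norm{\fh_\lambda-\fs}^2\lesssim\Ec_2$. The constants depend only on $a$ and $p$.
\end{theorem}

The first three terms of \eqref{eq:general} are population versions of the ridge bias, the truncation bias and the variance in~\cite{abf}. The fourth is the leakage: signal that lies above the threshold in the population and below it in the sample. For $\sigma=\lambda=0$, the squared empirical error equals $\sum_{k>r}(\xi_k^*)^2$. The theorem thus also bounds the tail of the empirical alignment spectrum in population terms.

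\subsection{Polynomial alignment}

Fix $\alpha>1$, $\gamma>0$, $a\in(1/\alpha,1]$ and $p\in[1,\infty)$. Let $\Pc(\gamma,p)$ be the set of laws of $(x,y)$ with noise variance at most $\sigma^2$ such that
\begin{equation}\label{eq:class}
 \mu_j\le j^{-\alpha}\ \text{ for all } j,\qquad
 \sum_j\theta_j^2\,\mu_j^{-2\gamma}\le1,\qquad
 \ex\,\kappa_a(x)^p\le1 .
\end{equation}
Other constants reduce to these by rescaling the kernel and the response. From now on, $\eta=n^{-(1-1/p)/a}\le1$.

Every kernel is mapped to the linear kernel on $\ell^2$ by its feature map, so that kernel is the hardest one. Let $\Memp$ and $\Mpop$ be its minimax MSE over $\Pc(\gamma,p)$ in the empirical and the population norm. For $\Memp$, an estimator is any vector of fitted values. For $\Mpop$, it is any function, not necessarily in $\hil$. Define
\[
 L(t)=\begin{cases}
 0, & \gamma\le\frac12,\\[2pt]
 t\,\eta^{2\gamma-1}, & \frac12<\gamma\le1+\frac a2,\\[2pt]
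 t\,\eta^{2a}\max(t,\eta)^{1-a}, & \gamma>1+\frac a2,
 \end{cases}
 \qquad
 \Phi(t)=t^{2\gamma}+L(t)+\frac{\sigma^2}{n}\,t^{-1/\alpha}.
\]

\begin{theorem}\label{thm:poly}
Fix $\sigma_0>0$. For $n\ge n_0(\alpha,\gamma,a,p,\sigma_0)$ and $\sigma_0^2\le\sigma^2\le n$,
\begin{equation}\label{eq:minimax}
 \Memp\asymp\inf_{t>0}\Phi(t),\qquad \Mpop\asymp\inf_{t\ge\eta}\Phi(t).
\end{equation}
The upper bounds hold for every kernel. The lower bounds hold even for the squared mean error, with Gaussian noise and $\mu_j\asymp j^{-\alpha}$.
\begin{enumerate}[(a),wide]
\item With a suitable deterministic $t$ and any $0\le\lambda\le\min(t,t^\gamma)$, TKRR attains \eqref{eq:minimax} in squared mean error. It also attains it in MSE if $p\ge2$ or $\gamma\le1+a/2$. In the remaining case, the pointwise median of three TKRR fits on disjoint subsamples has population MSE $\lesssim\Mpop$.
\item In the empirical norm, full KRR satisfies
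\begin{equation}\label{eq:krr}
 \inf_{\lambda>0}\ \sup_{\Pc(\gamma,p)}\ex\norm{\fh_\lambda-\fs}_n^2\;\asymp\;\Memp+(\sigma^2/n)^{s(1)} .
\end{equation}
In the population norm, the same holds with $\Mpop$ in place of $\Memp$, except that the upper bound has an additional term $\eta^2$.
\end{enumerate}
\end{theorem}

The decay $\mu_j\asymp j^{-\alpha}$, $\theta_j^2\asymp j^{-2\gamma\alpha-1}$, which is the population form of the hypothesis in~\cite{abf}, misses the second condition in \eqref{eq:class} by a logarithm. The proof shows that the upper bounds hold for it as well, with a logarithmic loss only when $\gamma\in\{\frac12,1,1+\frac a2\}$.

\begin{corollary}\label{cor:threshold}
Fix $\sigma>0$. As $n\to\infty$, the risk $\Mpop$ is of order $n^{-s(\gamma)}$ if and only if
\begin{equation}\label{eq:threshold}
 1-\frac1p\;\ge\;\frac{\alpha}{2\gamma\alpha+1}\,\max\Bigl(a,\;\gamma-1+\frac a2\Bigr).
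\end{equation}
The same is true of $\Memp$ when $\gamma>1/2$. When $\gamma\le1/2$, the risk $\Memp$ is of order $n^{-s(\gamma)}$ for every $p$.
\end{corollary}

Under \eqref{eq:threshold} one can take $t\asymp(\sigma^2/n)^{\alpha/(2\gamma\alpha+1)}$. By \eqref{eq:rank}, the expected rank is then $\lesssim(n/\sigma^2)^{1/(2\gamma\alpha+1)}$, and $\lambda=t^\gamma$ is allowed for $\gamma>1$. This agrees with the tuning in~\cite{abf}.

For fixed $\sigma$, Theorem~\ref{thm:poly} separates four regimes:
\begin{enumerate}
\item $\gamma\le\frac12$. The moments do not affect the in-sample rate. The population rate is $n^{-s(\gamma)}+\eta^{2\gamma}$.
\item $\frac12<\gamma\le1$. Too few moments slow down both rates. Full KRR and TKRR are minimax optimal for every $p$.
\item $1<\gamma\le1+\frac a2$. TKRR remains optimal for every $p$, while full KRR is capped at the exponent $s(1)$.
\item $\gamma>1+\frac a2$. The leakage $L$ no longer depends on $\gamma$. If $p\ge2$, it is negligible and the rate approaches $1/n$ as $\gamma\to\infty$. If $p<2$, then every estimator, for every such $\gamma$, has worst-case risk at least of order
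\[
 n^{-1+(2/p-1)/((2-a)\alpha+1)} .
\]
\end{enumerate}

For $a=1$ and $\gamma>1/2$, put $\bar\gamma=\min(\gamma,3/2)$. Then $\Mpop$ decays with the exponent
\[
 \min\Bigl\{\,s(\gamma),\quad \frac{\alpha+(2\bar\gamma-1)(1-1/p)}{\alpha+1},\quad 2\bar\gamma\,(1-1/p)\Bigr\},
\]
and $\Memp$ with the minimum of the first two entries. At $p=1$, the in-sample exponent is $s(1/2)$, so alignment gives nothing beyond membership in $\hil$. As another example, take the linear kernel with $\alpha=2$ and $\ex\norm x^3\le1$, so that $p=3/2$. The rate \eqref{eq:fast} is attainable in the population norm exactly for $5/4\le\gamma\le2$. For larger $\gamma$ the optimal exponent stays at $8/9$, and that of full KRR is at most $4/5$.

For $\gamma\ge1$, the right-hand side of \eqref{eq:threshold} is below $1/2$, and it tends to $1/2$ as $\gamma\to\infty$. Thus $\ex\,\Ker(x,x)^2<\infty$ can replace the bounded kernel of~\cite{bm,dfh,lrrc} in the whole over-aligned regime, and the exponent $2$ cannot be lowered. The range $2\gamma>a-1/\alpha$, obtained in~\cite{zll} for bounded $\kappa_a$, is exactly the range in which \eqref{eq:threshold} holds for some finite $p$. So throughout that range a finite moment suffices, and \eqref{eq:threshold} identifies the smallest one. Finally, if the eigenfunctions have uniformly bounded fourth moments, taking $a$ close to $1/\alpha$ gives \eqref{eq:fast} whenever $2\gamma\alpha>1$, with no eigengap condition.

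\section{Conclusion}

The benefit of truncation found in~\cite{abf} carries over to random design under a second moment of the kernel diagonal. With fewer moments, part of the population alignment is lost in sampling. We determined the size of this loss for every moment index and showed that it is a property of the problem, since truncation loses no more than any other method must.

\medskip\noindent\textbf{Limitations and extensions.}
Our tuning uses the parameters of the class, and we do not address adaptation. The lower bounds are worst-case statements for the linear kernel, with designs that depend on $n$. A particular kernel or design may allow faster rates. Theorem~\ref{thm:poly} keeps the noise level bounded away from zero, although Theorem~\ref{thm:general} does not. We have not shown that the median in part~(a) is necessary, and the population rate of full KRR remains undetermined when the term $\eta^2$ in part~(b) dominates.

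\section{Proofs}

This section derives Theorem~\ref{thm:poly} and Corollary~\ref{cor:threshold} from Theorem~\ref{thm:general}, whose proof is in Appendix~\ref{app:proofs}. Throughout, we write
\[
 \eps^2=\sigma^2/n\le1,\qquad b=\frac{1-a}2,\qquad B(t)=t^{2\gamma}+L(t),\qquad t_*=\eps^{2\alpha/(2\gamma\alpha+1)} .
\]
The function $B$ is increasing, and it changes by at most a constant factor when $t$ or $\eta$ does. Also, $\Phi(t)\ge t_*^{2\gamma}=\eps^{2s(\gamma)}$ for all $t$.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\textbf{Upper bounds and part (a).}
Under \eqref{eq:class}, the first three terms of \eqref{eq:general} are bounded, up to constants, by
\[
 \lambda^2\max(1,t^{2\gamma-2}),\qquad t^{2\gamma},\qquad \eps^2t^{-1/\alpha}.
\]
The first is at most $t^{2\gamma}$ when $\lambda\le\min(t,t^\gamma)$. The leakage term is at most
\begin{equation}\label{eq:sup}
 t\sup_{2t<\mu\le1}\mu^{2\gamma-1}\omega_m(\mu).
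\end{equation}
Under the decay $\theta_j^2\asymp j^{-2\gamma\alpha-1}$, $\mu_j\asymp j^{-\alpha}$, one sums over dyadic ranges of $\mu$ instead of taking a supremum. These sums are geometric, and give the same bounds, unless $\gamma\in\{\frac12,1,1+\frac a2\}$. At those values they have logarithmically many comparable terms.

Case 1: $\gamma\le1/2$. Since $\omega_m\le1$, \eqref{eq:sup} is at most $t^{2\gamma}$.

Case 2: $1/2<\gamma\le1$, or $p\le2$ and $1/2<\gamma\le1+a/2$. Here $\omega_m(\mu)\le(\tau/\mu)^{2\gamma-1}$. So \eqref{eq:sup} is at most $t\tau^{2\gamma-1}\le B(t)$.

Case 3: $p\le2$ and $\gamma>1+a/2$. Now \eqref{eq:sup} is at most $t\tau^{1+a}(\eta/\tau)^{am}$. This equals $L(t)$ if $m=2$ or $t\le\eta$.

In these three cases, $\Ec_2\lesssim\Phi(t)$. Moreover $\Ec_{\min(p,2)}\lesssim\Phi(t)$, except possibly when
\begin{equation}\label{eq:exception}
 p<2,\qquad \gamma>1+a/2,\qquad t>\eta .
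\end{equation}
We take $t$ to minimize $\Phi$ over the relevant range and apply Theorem~\ref{thm:general}.

Case 4: $p>2$ and $\gamma>1$. Since $\Pc(\gamma,p)\subset\Pc(\gamma,2)$, we can use Cases~2 and~3 with $p=2$, for which $\eta=n^{-1/(2a)}$. For $n\ge n_0$, we have $t_*\ge n^{-1/2}\ge\eta$ and $t_*^{2\gamma}\ge1/n$. Hence $L(t_*)\le t_*^{2\gamma}$ in Case~2, and $L(t_*)=t_*^{2-a}/n\le t_*^{2\gamma}$ in Case~3. The MSE at $t=t_*$ is therefore $\lesssim t_*^{2\gamma}$ in both norms, as required.

It remains to bound the minimax MSE under \eqref{eq:exception}. Let $\ft_1,\ft_2,\ft_3$ be TKRR fits on disjoint subsamples of size $\lfloor n/3\rfloor$. The smaller sample size changes $\eta$ by a constant factor, and we multiply $t$ by that factor. The square of the median of three numbers is at most the absolute value of one of their pairwise products. By the Cauchy--Schwarz inequality and independence,
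\[
 \ex\norm{\operatorname{med}(\ft_1,\ft_2,\ft_3)-\fs}_{L^2}^2
 \le\sum_{j<k}\ex\norm{\ft_j-\fs}_{L^2}\,\ex\norm{\ft_k-\fs}_{L^2}\lesssim\Phi(t).
\]
For the empirical norm, split the sample into halves. Obtain the fitted values on each half from the median estimator built on the other half. The in-sample MSE is then an average of two population MSEs, so it is also $\lesssim\Phi(t)$.

\medskip
\textbf{Designs for the lower bounds.}
Let $z_0,z_1,\dots$ be an orthonormal basis of $\ell^2$, and identify a vector with the linear function it defines. The noise is $N(0,\sigma^2)$, independent of $x$. Choose constants $c_0,c_1>0$ with
\[
 c_0\le\tfrac12\,3^{-\alpha},\qquad \tfrac43\,c_0^a\sum_{j\ge1}j^{-a\alpha}\le\tfrac12,\qquad
 c_1\le2^{-\alpha-1}c_0,\qquad 16c_1^a\le1 .
\]
Fix an integer $k\ge1$, and put $t=k^{-\alpha}$, $\tau=\max(t,\eta)\le1$ and $J=\{k+1,\dots,2k\}$. Let $\nu_j=\nu:=c_0(2k)^{-\alpha}$ for $j\in J$, and $\nu_j=c_0j^{-\alpha}$ for all other $j\ge1$. Let $\pi=1/(4n)$, and let $P_0$ be the law of
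\[
 (1-\pi)^{-1/2}\sum_{j\ge1}\sqrt{\nu_j}\,\chi_jz_j,
\]
where the $\chi_j$ are independent uniform signs. In each design below, $x$ is drawn from $P_0$ with probability $1-\pi$ and equals $u/\sqrt\pi$ otherwise. The vector $u$ takes at most two values and has $\norm u^2\le2c_1$. Thus
\[
 \Sigma=\Sigma_0+\ex\,u\otimes u,\qquad \Sigma_0=\sum_{j\ge1}\nu_j\,z_j\otimes z_j .
\]
The update has rank at most two. Hence $\mu_j\ge\nu_j$, $\mu_2\le\mu_1\le2c_0$, and $\mu_j\le\nu_{j-2}$ for $j\ge3$. It follows that $c_0(2j)^{-\alpha}\le\mu_j\le j^{-\alpha}$.

For the linear kernel, $\kappa_a(x)=\ip{x,\Sigma^{a-1}x}$ as a quadratic form. The map $\mu\mapsto\mu^{a-1}$ is operator decreasing and $\Sigma\succeq\Sigma_0$, so $\kappa_a\le\frac43\sum_j\nu_j^a\le\frac12$ under $P_0$. The moment condition in \eqref{eq:class} therefore holds as soon as
\begin{equation}\label{eq:spike}
 \ip{u,\Sigma^{a-1}u}\le\delta/4,
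\end{equation}
because the rare part then contributes at most $\pi^{1-p}(\delta/4)^p=1/4$. For $\fs\in\ell^2$, the alignment condition reads $\norm{\Sigma^{1/2-\gamma}\fs}\le1$. Each of our targets is an eigenvector of $\Sigma$.

For $\beta\in\{\pm1\}^J$, let $z_\beta=k^{-1/2}\sum_{j\in J}\beta_jz_j$. We use three families indexed by $\beta$. In each, $\fs=\rho_1z_1+\rho z_\beta$ with $\rho_1$ and $\rho$ free of $\beta$.

Family 1. Take $u=0$ and $\fs=\nu^{\gamma-1/2}z_\beta$. Then $\nu\rho^2\asymp t^{2\gamma}$.

Family 2, for $\gamma>1/2$. Take $u=\sqrt{c_1\eta}\,z_\beta$ and $\fs=(c_1\eta)^{\gamma-1/2}z_\beta$. The vector $z_\beta$ has eigenvalue $\nu+c_1\eta\ge c_1\eta$. This gives the alignment condition, and also $\ip{u,\Sigma^{a-1}u}\le c_1^a\delta$, which implies \eqref{eq:spike}. Here $\nu\rho^2\asymp t\eta^{2\gamma-1}$.

Family 3. Take $u=\sqrt{c_1\delta}\,(z_1+\tau^bz_\beta)$. The plane spanned by $z_1$ and $z_\beta$ is invariant, and $\Sigma$ acts on it as
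\begin{equation}\label{eq:plane}
 \begin{pmatrix}c_0+c_1\delta & c_1\delta\tau^b\\ c_1\delta\tau^b & \nu+c_1\delta\tau^{2b}\end{pmatrix}
 \succeq\diag\bigl(c_0-c_1\delta,\ \nu+\tfrac12c_1\delta\tau^{2b}\bigr)
 \succeq\tfrac12c_1\diag(1,\tau).
\end{equation}
The first inequality is $(A+A')^2\ge A'^2/2-A^2$. For the second, note that $\delta\tau^{2b}=\tau$ if $\tau=\eta$, and $\nu\ge c_1\tau$ if $\tau=t$. Consequently $\ip{u,\Sigma^{a-1}u}\le2c_1\delta(c_1/2)^{a-1}\le4c_1^a\delta$, which gives \eqref{eq:spike}. The larger eigenvalue $\mu_+$ of the matrix lies in $[c_0,2c_0]$, and its lower right entry is at most $3c_0/4$. The corresponding eigenvector is thus $z_1+\rho'z_\beta$, with
\[
 \rho'=\frac{c_1\delta\tau^b}{\mu_+-\nu-c_1\delta\tau^{2b}}\asymp\delta\tau^b,\qquad \rho'\le1 .
\]
Take $\fs=\frac12c_0^\gamma(z_1+\rho'z_\beta)$, which satisfies the alignment condition. Here $\nu\rho^2\asymp t\,\eta^{2a}\tau^{1-a}$.

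For every $\gamma$, one of these families has $\nu\rho^2\gtrsim B(t)$.

\medskip
\textbf{A lower bound for both norms.}
Let $k\le cn$ for a small absolute constant $c$. We claim that, in each family and each norm, every estimator has worst-case squared mean error
\begin{equation}\label{eq:assouad}
 \gtrsim\min(\nu\rho^2,\;k\eps^2),
\end{equation}
after the targets are shrunk by a common factor if needed. Under $P_0$, the function $\rho z_\beta$ equals $h\sum_{j\in J}\beta_j\chi_j$, where $h^2=\nu\rho^2/((1-\pi)k)$. If $h>\eps$, shrink the targets so that $h=\eps$. Then $kh^2$ is at least the right-hand side of \eqref{eq:assouad}.

We follow Assouad's method~\cite{tsybakov}, with $\beta$ uniform. Let $\mathcal G$ be the event that all $n$ covariates come from $P_0$, and that their $n\times k$ sign matrix $(\chi_{ij})_{i\le n,\,j\in J}$ has smallest singular value at least $\sqrt n/2$. The first requirement has probability at least $3/4$. By~\cite[Theorem~4.6.1]{vershynin}, that singular value is at least $\sqrt n-C(\sqrt k+q)$ with probability at least $1-2e^{-q^2}$, for every $q\ge0$. Hence $\pr(\mathcal G)\ge1/2$.

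Conditionally on $\mathcal G$, the covariates are independent of $\beta$. Flipping one coordinate of $\beta$ moves the mean of $\mathbf y$ by a vector of length $2h\sqrt n\le2\sigma$. So any guess of $\beta_j$ is wrong with conditional probability at least $\pr(N(0,1)>1)$.

Given an estimator $\fh$, subtract $\rho_1z_1$ and project onto the span of the functions $\chi_j$, $j\in J$. Use the empirical inner product for the empirical norm, and that of $L^2(P_0)$ for the population norm. Let $\widehat c\in\mathbb R^J$ be the coefficients of the projection, and let $N\le k$ count the indices with $\widehat c_j\beta_j\le0$. On $\mathcal G$, in either norm,
\[
 \norm{\fh-\fs}\ge\tfrac12\norm{\widehat c-h\beta}_2\ge\tfrac12h\sqrt N\ge\frac{hN}{2\sqrt k}.
\]
Since $\ex[N1_{\mathcal G}]\gtrsim k$, this proves \eqref{eq:assouad}.

Now let $k$ be the smallest positive integer with $B(k^{-\alpha})\le k\eps^2$. Since $B(t)\le2t^{\min(2\gamma,1)}$ for $t\le1$, we have $k\le cn$ for $n\ge n_0$. Minimality of $k$, together with $B(1)\ge\eps^2$, gives $B(k^{-\alpha})\asymp k\eps^2$. Thus \eqref{eq:assouad} is $\gtrsim\Phi(k^{-\alpha})\ge\inf_{t>0}\Phi(t)$.

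\medskip
\textbf{The additional population term.}
For $t<\eta$, we have $\Phi(\eta)\le\Phi(t)+B(\eta)$, and $B(\eta)\lesssim\eta^{2\gamma}+\eta^{2+a}$. It therefore suffices to prove the lower bounds $\eta^{2\gamma}$ and $\eta^{2+a}$. We use two pairs of laws, with targets $\fs_\pm$.

For the first pair, take $u=\sqrt{c_1\eta}\,z_0$ and $\fs_\pm=\pm(c_1\eta)^{\gamma-1/2}z_0$. The vector $z_0$ has eigenvalue exactly $c_1\eta$, so \eqref{eq:spike} and the alignment condition hold for every $\gamma>0$. At the atom $x^\circ=u/\sqrt\pi$, we have $\pi\,(\fs_+-\fs_-)(x^\circ)^2\asymp\eta^{2\gamma}$.

For the second pair, take $u=\sqrt{c_1\delta}\,(z_1+\zeta\eta^bz_0)$, where $\zeta$ is a random sign with mean $\pm1/2$. On the plane spanned by $z_1$ and $z_0$, the matrix of $\Sigma$ is the one in \eqref{eq:plane} with $\nu=0$, $\tau=\eta$, and off-diagonal entries multiplied by $\pm1/2$. The estimates for Family~3 apply unchanged. They give \eqref{eq:spike} and admissible targets $\fs_\pm=\frac12c_0^\gamma(z_1\pm\rho'z_0)$, with $\rho'\asymp\delta\eta^b$. At the atom $x^\circ$ corresponding to $\zeta=1$,
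\[
 \pi\,(\fs_+-\fs_-)(x^\circ)^2\asymp\rho'^2\eta\asymp\eta^{2+a}.
\]

In each pair, $x^\circ$ has mass at least $\pi/4$ under both laws, and the two targets agree $P_0$-almost surely. The two samples can thus be coupled to coincide whenever all covariates come from $P_0$, which has probability at least $3/4$. On that event, the two population errors of any estimator add up to at least $\frac12\sqrt\pi\,|(\fs_+-\fs_-)(x^\circ)|$. This completes the proof of \eqref{eq:minimax}.

\medskip
\textbf{Proof of part (b).}
Let $t_1=\eps^{2\alpha/(2\alpha+1)}$, so that $t_1^2=\eps^2t_1^{-1/\alpha}=\eps^{2s(1)}$. In Cases~1--3, Theorem~\ref{thm:general} bounds the MSE of $\fh_t$ by a constant times $\Phi(t)+t^2$. Let $t_0$ minimize $\Phi$ over the relevant range. Take $t=\min(t_0,t_1)$ for the empirical norm, and $t=\max(\eta,\min(t_0,t_1))$ for the population norm. Since $B$ is increasing, this gives the upper bounds. In Case~4, use $\Pc(\gamma,p)\subset\Pc(1,2)$ and $t=t_1\ge n^{-1/2}$.

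For the lower bounds, fix $\lambda$ and one of the norms, and let $\mathcal R$ be the worst-case MSE of $\fh_\lambda$. We must show that $\mathcal R\gtrsim t_1^2$. Use the design with $u=0$ and $k=\lceil t_1^{-1/\alpha}\rceil$. It has $\kappa_a\le1/2$ and $\norm K\le1$ almost surely.

First take $\fs=c_0^\gamma z_1$. The bias of the fitted values, given the design, is $-\lambda(K+\lambda)^{-1}S\fs$. Its length is at least $\lambda\norm{\fs}_n/(1+\lambda)$. For the population norm, operator convexity of the inverse gives
\[
 \ex\ip{z_1,\fs-\fh_\lambda}_{\hil}=c_0^\gamma\lambda\,\ex\ip{z_1,(\Sh+\lambda)^{-1}z_1}_{\hil}\ge c_0^\gamma\lambda/(c_0+\lambda),
\]
and $\norm g_{L^2}^2\ge c_0\ip{z_1,g}_{\hil}^2$ for $g\in\hil$. In both norms, $\mathcal R\gtrsim\min(1,\lambda^2)$. We may thus assume that $\lambda\le1$.

Next let $\mathcal V(\lambda)\le\mathcal R$ be the MSE at $\fs=0$. It equals $\eps^2\,\ex\tr(A\Sh(\Sh+\lambda)^{-2})$ with $A=\Sh$ or $A=\Sigma$, so it is nonincreasing in $\lambda$. Put $\lambda'=\max(\lambda,n^{-1/2})$, and apply $\fh_{\lambda'}$ to Family~1 with $\gamma=1$, which lies in $\Pc(1,2)$. Its MSE is $\mathcal V(\lambda')$ plus its noiseless error. The latter is $\lesssim\lambda'^2$ by Case~2 and Theorem~\ref{thm:general} with $\sigma=0$. Comparing with \eqref{eq:assouad},
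\[
 t_1^2\lesssim\mathcal V(\lambda')+\lambda'^2\lesssim\mathcal R+1/n .
\]
The last term can be absorbed into the left-hand side for $n\ge n_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The bound $\Phi(t)\lesssim t_*^{2\gamma}$ forces $t\asymp t_*$. Hence $\Memp\asymp t_*^{2\gamma}$ if and only if $L(t_*)\lesssim t_*^{2\gamma}$. For $\Mpop$ we need $\eta\lesssim t_*$ in addition. The condition on $L$ is void for $\gamma\le1/2$, and it is equivalent to $\eta\lesssim t_*$ for $1/2<\gamma\le1+a/2$. For $\gamma>1+a/2$, it implies $\eta^a\lesssim t_*^{\gamma-1+a/2}$. Conversely, that inequality implies $\eta\lesssim t_*$, and then $L(t_*)\asymp\eta^{2a}t_*^{2-a}\lesssim t_*^{2\gamma}$. Comparing powers of $n$, with $\eta^a=n^{-(1-1/p)}$, gives \eqref{eq:threshold}.
\end{proof}

\begin{thebibliography}{99}\small\itemsep=0pt

\bibitem{abf} A.~A. Amini, R.~Baumgartner and D.~Feng. Target alignment in truncated kernel ridge regression. \emph{NeurIPS}, 2022. arXiv:2206.14255.

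\bibitem{bpr} F.~Bauer, S.~Pereverzev and L.~Rosasco. On regularization algorithms in learning theory. \emph{J. Complexity}, 23, 2007.

\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{bm} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.}, 18, 2018.

\bibitem{cdv} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7, 2007.

\bibitem{dfh} L.~H. Dicker, D.~P. Foster and D.~Hsu. Kernel ridge vs.\ principal component regression: minimax bounds and the qualification of regularization operators. \emph{Electron. J. Stat.}, 11, 2017.

\bibitem{fs} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem{hh} P.~Hall and J.~L. Horowitz. Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.}, 35, 2007.

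\bibitem{hs} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem{hw} L.~Hucker and M.~Wahl. A note on the prediction error of principal component regression in high dimensions. \emph{Theory Probab. Math. Statist.}, 109, 2023.

\bibitem{kfblw} J.~Kim, H.~Fu, P.~Bartlett, J.~D. Lee and J.~Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

\bibitem{lls} G.~Lecu\'e, Z.~Li and Z.~Shang. Sharp convergence rates for spectral methods via the feature space decomposition method. arXiv:2512.14473, 2025.

\bibitem{lzl} Y.~Li, H.~Zhang and Q.~Lin. On the saturation effect of kernel ridge regression. \emph{ICLR}, 2023.

\bibitem{lrrc} J.~Lin, A.~Rudi, L.~Rosasco and V.~Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. \emph{Appl. Comput. Harmon. Anal.}, 48, 2020.

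\bibitem{mmmg} M.~Mollenhauer, N.~M\"ucke, D.~Meunier and A.~Gretton. Regularized least squares learning with heavy-tailed noise is minimax optimal. \emph{NeurIPS}, 2025.

\bibitem{mvz} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Distribution-free robust linear regression. \emph{Math. Stat. Learn.}, 4, 2021.

\bibitem{oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.

\bibitem{tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{whww} Chao Wang, X.~He, Y.~Wang and J.~Wang. On the target-kernel alignment: a unified analysis with kernel complexity. \emph{NeurIPS}, 2024.

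\bibitem{ww} Caixing Wang and Yue Wang. Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948, 2026.

\bibitem{zll} H.~Zhang, Y.~Li and Q.~Lin. On the optimality of misspecified spectral algorithms. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem{zdw} Y.~Zhang, J.~Duchi and M.~Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{J. Mach. Learn. Res.}, 16, 2015.

\end{thebibliography}

\appendix

\section{Remaining proofs}\label{app:proofs}

We work under Assumption~\ref{as:moment}, with $\delta,\eta$ as in \eqref{eq:eta}, $\tau=\max(t,\eta)$ and $b=(1-a)/2$. Define
\[
 Y_i=\frac{\kappa_a(x_i)}{n\delta},\qquad \psi_i=\frac1{\sqrt n}\sum_j\mu_j^{a/2}e_j(x_i)\,v_j .
\]
Directly from the definitions,
\begin{equation}\label{eq:basic}
 \sum_i\ex Y_i^p\le1,\qquad \hn{\psi_i}^2=\delta Y_i,\qquad
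 \Sigma^b\psi_i=\frac{\phi(x_i)}{\sqrt n},\qquad \sum_i\ex\,\psi_i\otimes\psi_i=\Sigma^a .
\end{equation}

We use the matrix Bernstein inequality with intrinsic dimension~\cite[Theorem~7.7.1]{tropp}. Let $D$ be a finite sum of independent, centered, symmetric random matrices, each with largest eigenvalue at most $\upsilon$. Suppose that $\ex D^2\preceq V$ and $\norm V=\upsilon$. Then, for $q\ge\sqrt\upsilon+\upsilon/3$,
\begin{equation}\label{eq:bernstein}
 \pr\bigl(\lambda_{\max}(D)>q\bigr)\le\frac{4\tr V}{\upsilon}\exp\Bigl(-\frac{q^2/2}{\upsilon(1+q/3)}\Bigr).
\end{equation}
If only $\norm V\le\upsilon$, raising the top eigenvalue of $V$ to $\upsilon$ gives the same bound with $\upsilon+\tr V$ in place of $\tr V$. In that form it extends to compact operators, by compressing to an increasing sequence of finite-dimensional subspaces.

The following lemma compares $\Sigma$ with $\Sh$ down to the scale $\eta$, without a logarithmic loss.

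\begin{lemma}\label{lem:lower}
Let $\Lambda$ be the smallest number in $[1,\infty)$ such that $\Sigma+\tau\preceq\Lambda(\Sh+\tau)$. For every $q\ge1$, every measurable $F\ge0$ and all indices $i,j$,
\[
 \ex\bigl[\Lambda^qF(x_i,x_j)\bigr]\le C(a,p,q)\,\ex F(x_i,x_j).
\]
\end{lemma}

\begin{proof}
Let $I=\{1,\dots,n\}\setminus\{i,j\}$, so that $|I|\ge n/2$. Let $\Sh_I$ be the part of the sum $\Sh$ indexed by $I$, and define $\Lambda_I$ with $\Sh_I$ in place of $\Sh$. Then $\Lambda\le\Lambda_I$, and $\Lambda_I$ is independent of $(x_i,x_j)$. It suffices to bound the moments of $\Lambda_I$.

Put $X_k=n^{-1}(\Sigma+\tau)^{-1/2}\bigl(\phi(x_k)\otimes\phi(x_k)\bigr)(\Sigma+\tau)^{-1/2}$. These operators have rank at most one, and $\norm{\sum_k\ex X_k}\le1$. Since $\mu/(\mu+\tau)\le(\mu/\tau)^a$ and $\tau^a\ge\delta$, we have $\norm{X_k}\le Y_k$.

For $l\ge4$ and $\upsilon=2^{-l}$, set
\[
 X_{kl}=X_k\,1\{\upsilon/2<Y_k\le\upsilon\},\qquad D_l=\sum_{k\in I}(\ex X_{kl}-X_{kl}).
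\]
Each summand of $D_l$ has largest eigenvalue at most $\upsilon$. We have $\ex D_l^2\preceq V:=\sum_k\ex X_{kl}^2$. Here $\norm V\le\upsilon$ and, by \eqref{eq:basic} and Markov's inequality,
\[
 \tr V\le\upsilon^2\sum_k\pr(Y_k>\upsilon/2)\le2^p\upsilon^{2-p}.
\]
Thus \eqref{eq:bernstein} gives
\[
 \pr\bigl(\lambda_{\max}(D_l)>\upsilon^{1/4}\bigr)\le4(1+2^p\upsilon^{1-p})\exp\bigl(-\tfrac38\upsilon^{-1/2}\bigr).
\]

Fix $l_0\ge4$ with $\sum_{l\ge l_0}2^{-l/4}\le1/8$. For $N\ge l_0$, let $\Sigma_N=\ex[\phi(x_1)\otimes\phi(x_1)1\{Y_1\le2^{-N}\}]$. Sum over $l\ge N$, and drop from $\Sh_I$ the positive terms with $Y_k>2^{-N}$. With probability at least $1-C\exp(-c2^{N/2})$, we obtain
\[
 \Sh_I\succeq\tfrac12\Sigma_N-\tfrac18(\Sigma+\tau).
\]
By \eqref{eq:basic}, the operator $\sum_k\ex[\psi_k\otimes\psi_k1\{Y_k>2^{-N}\}]$ has trace at most $\delta2^{N(p-1)}$. Also $A\mu^{1-a}\le\mu/4+(4A)^{1/a}$ for $A,\mu\ge0$, as one sees by distinguishing whether $\mu^a\ge4A$. Therefore
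\[
 \Sigma-\Sigma_N\preceq\delta\,2^{N(p-1)}\Sigma^{1-a}\preceq\tfrac14\Sigma+C\,2^{N(p-1)/a}\,\eta .
\]
Combining the last two displays gives $\Sh_I\succeq\frac14\Sigma-C2^{N(p-1)/a}\tau$. Hence, after enlarging $C$,
\[
 \pr\bigl(\Lambda_I>C\,2^{N(p-1)/a}\bigr)\le C\exp(-c2^{N/2})\qquad\text{for all }N\ge l_0,
\]
and every moment of $\Lambda_I$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Both estimators have the form $f=GS^*\mathbf y/\sqrt n$, where $G$ is a function of $\Sh$. Let $R=I-G\Sh$. For TKRR, let $Q$ be the spectral projection of $\Sh$ on $[0,t]$. For KRR with $\lambda=t$, let $Q=0$. As inequalities between functions of $\Sh$,
\begin{equation}\label{eq:filter}
 0\le G\le2(\Sh+t)^{-1},\qquad 0\le R\le Q+2\lambda(\Sh+t)^{-1}\le4t(\Sh+t)^{-1}.
\end{equation}
For $g\in\hil$, put $\norm g_*^2=\norm g_n^2+t\hn g^2$. Then $\norm g_n\le\norm g_*$, and $\norm g_{L^2}\le\sqrt\Lambda\,\norm g_*$ if $t\ge\eta$.

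Split $\fs=f_0+f_1+f_2$ according to whether $\mu_j\le2t$, $2t<\mu_j\le2\tau$ or $\mu_j>2\tau$. The parts $f_1$ and $f_2$ are finite sums, so they lie in $\hil$. With $\mathbf w=(w_i)$,
\[
 f-\fs=-f_0+g_0-Rf_2,\qquad g_0:=GS^*(Sf_0+\mathbf w/\sqrt n)-Rf_1 .
\]
In either of the norms in the theorem, it follows that
\begin{equation}\label{eq:split}
 \norm{f-\fs}\le\norm{f_0}+\sqrt\Lambda\,\norm{g_0}_*+\sqrt\Lambda\,\norm{Rf_2}_* .
\end{equation}
The mean of $\norm{f_0}^2$ is the second term of \eqref{eq:general}.

\medskip
\textbf{The term $g_0$.}
By \eqref{eq:filter}, we have $\norm{GS^*\mathbf v}_*^2\le4\mathbf v^TK(K+t)^{-1}\mathbf v$ for $\mathbf v\in\mathbb R^n$, and $\norm{Rf_1}_*^2\le16t\hn{f_1}^2$. Using \eqref{eq:rank},
\[
 \ex\bigl[\norm{g_0}_*^2\mid x_1,\dots,x_n\bigr]\lesssim\norm{f_0}_n^2+\frac{\sigma^2}n\,\widehat d+t\hn{f_1}^2 .
\]
The right-hand side is a sum of constants and of nonnegative functions of one sample point. Lemma~\ref{lem:lower} gives
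\[
 \ex\bigl[\Lambda\norm{g_0}_*^2\bigr]\lesssim\sum_{\mu_j\le2t}\theta_j^2+\frac{\sigma^2}n\,d(t)+t\sum_{2t<\mu_j\le2\tau}\frac{\theta_j^2}{\mu_j}.
\]
The last sum is empty unless $\tau=\eta$, in which case $\omega_m\ge1/4$ on its range. The whole expression is thus $\lesssim\Ec_m$ for every $m$.

\medskip
\textbf{The term $Rf_2$ for $p>2$.}
We have $\Sh+t\succeq(t/\tau)(\Sh+\tau)\succeq t(\Sigma+\tau)/(\tau\Lambda)$. By \eqref{eq:filter},
\[
 \norm{Rf_2}_*^2\le16t^2\ip{f_2,(\Sh+t)^{-1}f_2}_{\hil}\le16\Lambda\,t\sum_{\mu_j>2\tau}\frac{\theta_j^2}{\mu_j}\cdot\frac\tau{\mu_j}.
\]
Since $\ex\Lambda^2\lesssim1$, this proves the theorem for $p>2$.

\medskip
\textbf{The term $Rf_2$ for $p\le2$.}
Write $\Sh=\Sh_{\mathrm l}+\Sh_{\mathrm h}$, where the two parts collect the light points ($Y_i\le1$) and the heavy points ($Y_i>1$). Put
\[
 \Delta=\Sigma^a-\sum_{i:\,Y_i\le1}\psi_i\otimes\psi_i,\qquad U=\norm\Delta/\delta,\qquad
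 Z_i=Y_i1\{Y_i>1\},\qquad W=\sum_iZ_i .
\]
By \eqref{eq:basic},
\begin{equation}\label{eq:lightheavy}
 \Sigma-\Sh_{\mathrm l}=\Sigma^b\Delta\Sigma^b,\qquad
 \Sh_{\mathrm h}=\Sigma^bH\Sigma^b\quad\text{with}\quad 0\preceq H\preceq\delta W .
\end{equation}
We first show that
\begin{equation}\label{eq:UW}
 \ex[\Lambda^2U^2]\lesssim1,\qquad \ex[\Lambda^2W^p]\lesssim1,\qquad \ex[\Lambda W]\lesssim1 .
\end{equation}
We have $\norm{\ex\Delta}\le\delta\sum_i\ex Z_i\le\delta$. Moreover, $\Delta-\ex\Delta$ is a sum of independent centered terms $\zeta_i$. In Hilbert--Schmidt norm, $\norm{\zeta_i}\le2\delta$ and
\[
 \sum_i\ex\norm{\zeta_i}^2\le\delta^2\sum_i\ex[Y_i^21\{Y_i\le1\}]\le\delta^2,
\]
since $p\le2$. Expanding the fourth power gives
\[
 \ex\Bigl\|\sum_i\zeta_i\Bigr\|^4\le3\Bigl(\sum_i\ex\norm{\zeta_i}^2\Bigr)^2+\sum_i\ex\norm{\zeta_i}^4\le7\delta^4 .
\]
So $\ex U^4\lesssim1$, and the first bound in \eqref{eq:UW} follows from the Cauchy--Schwarz inequality. Next, $W^{p-1}\le Z_i^{p-1}+1+\sum_{j\ne i}Z_j$ and $Z_i\le Z_i^p$, so
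\[
 W^p\le2\sum_iZ_i^p+\sum_{i\ne j}Z_iZ_j .
\]
Each term involves at most two sample points, and the total mean is at most $3$. Lemma~\ref{lem:lower} gives the second bound in \eqref{eq:UW}. It gives the third because $\ex W\le1$.

Let $T$ be either $Q$ or $\sqrt t\,(\Sh+t)^{-1/2}$. It is a contraction with $T\Sh T\preceq t$, and hence $T\Sigma T\preceq2\Lambda\tau$. The interpolation inequality $\hn{\Sigma^bg}\le\hn{\Sigma^{1/2}g}^{2b}\hn g^{1-2b}$ yields
\begin{equation}\label{eq:T}
 \norm{T\Sigma^b}\le(2\Lambda\tau)^b\le\sqrt{2\Lambda}\,\tau^b .
\end{equation}
Together with \eqref{eq:lightheavy}, this bounds both $Q(\Sigma-\Sh_{\mathrm l})$ and $Q\Sh_{\mathrm h}$. For the heavy part we also have $Q\Sh_{\mathrm h}Q\preceq t$, so that
\[
 \hn{Q\Sh_{\mathrm h}g}\le\sqrt t\,\hn{\Sh_{\mathrm h}^{1/2}g}\le\sqrt{\tau\delta W}\,\hn{\Sigma^bg}.
\]
Put $\varrho=\delta/\tau^a=(\eta/\tau)^a\le1$ and $\Gamma=\varrho U+\min(\varrho W,\sqrt{\varrho W})$. The bounds combine to
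\[
 \hn{Q(\Sigma-\Sh)g}\le\Xi\,\hn{\Sigma^bg},\qquad \Xi:=\sqrt{2\Lambda}\;\tau^{(1+a)/2}\,\Gamma .
\]

Now let $g$ lie in the span of $\{v_j:\mu_j>2\tau\}$. Since $Q$ commutes with $\Sh$,
\[
 Qg=\Sh Q\Sigma^{-1}g+Q(\Sigma-\Sh)\Sigma^{-1}g,
 \qquad\text{so}\qquad
 \hn{Qg}\le\hn{Q(t\Sigma^{-1}g)}+\Xi\,\hn{\Sigma^{b-1}g}.
\]
The operator $t\Sigma^{-1}$ preserves this span and has norm at most $1/2$ on it. Iterating the inequality gives
\begin{equation}\label{eq:leak}
 \hn{Qf_2}\le2\,\Xi A,\qquad A^2:=\hn{\Sigma^{b-1}f_2}^2=\sum_{\mu_j>2\tau}\theta_j^2\mu_j^{-2-a}.
\end{equation}

For the ridge part, let $g_2=\Sigma^{-1}f_2$. By \eqref{eq:lightheavy}, $f_2=\Sh_{\mathrm l}g_2+\Sigma^b\Delta\Sigma^bg_2$. Using $\Sh_{\mathrm l}\preceq\Sh$, $\lambda\le t$ and \eqref{eq:T},
\begin{equation}\label{eq:ridge}
 \lambda\,\hn{(\Sh+t)^{-1/2}f_2}\le\lambda\norm{g_2}_n+\sqrt{2\Lambda\,t\,\tau^{1+a}}\;\varrho\,UA .
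\end{equation}
By \eqref{eq:filter}, $\norm{Rf_2}_*\le\sqrt{2t}\,\hn{Qf_2}+2\lambda\hn{(\Sh+t)^{-1/2}f_2}$. Inserting \eqref{eq:leak} and \eqref{eq:ridge},
\[
 \sqrt\Lambda\,\norm{Rf_2}_*\lesssim\sqrt\Lambda\,\lambda\norm{g_2}_n+\sqrt{t\,\tau^{1+a}}\;A\,\Lambda\Gamma .
\]
By Lemma~\ref{lem:lower}, $\lambda^2\,\ex[\Lambda\norm{g_2}_n^2]$ is at most a constant times the first term of \eqref{eq:general}. Since $\min(q^2,q)\le q^p$ for $q\ge0$, \eqref{eq:UW} gives
\[
 \ex[\Lambda^2\Gamma^2]\lesssim\varrho^p,\qquad \bigl(\ex[\Lambda\Gamma]\bigr)^2\lesssim\varrho^2 .
\]
Finally,
\[
 t\,\tau^{1+a}\varrho^mA^2=t\sum_{\mu_j>2\tau}\frac{\theta_j^2}{\mu_j}\,\omega_m(\mu_j).
\]
Substituting into \eqref{eq:split} proves the MSE bound with $m=p$ and the squared mean error bound with $m=2$. For KRR we have $Q=0$, so \eqref{eq:leak} is not needed and $\Gamma$ can be replaced with $\varrho U$. Since $\ex[\Lambda^2U^2]\lesssim1$, its MSE bound holds with $m=2$.
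\end{proof}

\end{document}
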